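\documentclass{amsart}
\newtheorem{thm}{Theorem}[section]
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{remark}
\newtheorem{rem}[thm]{Remark}

\newcommand{\norm}[1]{\left\Vert#1\right\Vert}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\Real}{\mathbb R}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cK}{\mathcal{K}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}

\begin{document}

\title[RL Converges for Every Stabilizable LQ Problem]{Reinforcement Learning
with Linear Function Approximation Converges for Every Stabilizable LQ Problem}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Szita and L\H{o}rincz stated that TD(0) and Sarsa(0) with linear function
approximation solve the LQ control problem, provided that the initial estimate
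dominates the optimal value function and the system satisfies a norm condition.
We construct online learning rates with which the same updates converge from
every initial estimate, for every stabilizable system, with or without noise.
The error is almost surely $t^{-1/2}$ up to logarithmic factors. New rates are
needed: we show that the original ones fail on a scalar system. We also prove
that a multiplicative form of the update converges off-policy, without a target
network or least squares. The results extend to stationary Kalman filtering.
\end{abstract}

\maketitle

\section{Introduction}

Temporal difference learning with linear function approximation converges when
it evaluates the policy that produces the data \cite{TVR}, and may diverge
otherwise \cite{Baird}. For control, the general theory gives less. Sarsa
converges if the policy depends on the parameters with a small enough Lipschitz
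constant \cite{MMR,ZXL}. Without such a condition, the guarantees for Sarsa and
Q-learning concern convergence to a bounded region \cite{Gordon,ZTL,Meyn}. There
can be several equilibria even if the optimal value function is exactly
representable \cite{MM}.

For linear systems with quadratic costs (LQ control), other learning methods are
well understood. Least-squares policy iteration converges from a stabilizing
controller \cite{BYB}. Actor-critic and policy gradient methods, working within
the set of stabilizing controllers, reach excess cost $\epsilon$ with
$\tilde O(1/\epsilon)$ samples \cite{JKL,LX}. The analysis of single-sample
actor-critic in \cite{CDZ} gives $O(\epsilon^{-2})$ and assumes that all iterates
are uniformly stabilizing. Na and Lee \cite{NL} require this only of the first
iterate, but use exact matrix backups. The Q-learning method of \cite{DMZ} needs
no stabilizing controller, but observes samples of the system matrices. A
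stabilizing controller can also be found by gradually raising a discount factor
\cite{Lamperski,PUS}; see also \cite{CA}.

The work closest to ours is that of Szita and L\H{o}rincz \cite{SL}, who treat
TD(0) and Sarsa(0) themselves, with greedy control and one rank-one update per
step. Their Theorem 3.1 assumes $\Pi_0\ge\Pi^*$ and
$\norm{F+GL}\le1/\sqrt{1-p}$ for some $L$. It asserts that learning rates with
three stated properties can be computed online, and that all such rates give
convergence. We prove the following.
\begin{enumerate}
\item[(i)] There are online rates with these three properties for which TD(0)
and Sarsa(0) converge from any initial estimate, with error $\tilde O(t^{-1/2})$.
The system only has to be stabilizable, which is necessary for $\Pi^*$ to exist.
Process noise and non-vanishing exploration are allowed.
\item[(ii)] The assertion about all rates is false, even for the rates
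constructed in \cite{SL}.
\item[(iii)] If the update direction $\bz\bz^T$ is replaced by
$\Theta\bz\bz^T\Theta$, where $\Theta$ is the current estimate, then Q-learning
converges off-policy for every nondegenerate limiting distribution of the data.
It uses safeguards that act finitely often, but neither a target network
\cite{ZYW} nor a matrix gain on the feature space \cite{DM}.
\end{enumerate}
The excess cost in (i) and (iii) is $\tilde O(1/t)$, the order obtained for
other algorithms in \cite{JKL,LX}. In view of (ii), we know of no earlier valid
proof of global convergence for greedy TD(0) or Sarsa(0) on this problem. Our
bounds are asymptotic, and we make no claim about the length of the transient.

\section{The LQ control problem}

The state $\bx_t\in\Real^n$ and the control $\bu_t\in\Real^m$ obey
\begin{equation}\label{e:sys}
 \bx_{t+1}=F\bx_t+G\bu_t+\xi_t,\qquad t=1,2,\dots,
\end{equation}
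with independent noise $\xi_t\sim N(0,\Omega^\xi)$, where $\Omega^\xi\ge0$ may be
zero. At each step an independent coin ends the episode with probability
$p\in(0,1)$. In that case the cost is $c_f(\bx_t)=\bx_t^TQ^f\bx_t$, and a new
episode starts at time $t+1$. Otherwise the cost is
$c(\bx_t,\bu_t)=\bx_t^TQ\bx_t+\bu_t^TR\bu_t$ and \eqref{e:sys} applies. Here
$Q\ge0$ and $R,Q^f>0$. Put $\gamma=1-p$. The problem is \emph{stabilizable} if
\begin{equation}\label{e:stab}
 \rho(F+GL)<1/\sqrt{\gamma}\quad\text{for some }L,
\end{equation}
where $\rho$ is the spectral radius.

\subsection{The cost-to-go function}

We use the following classical facts \cite{LR}. Condition \eqref{e:stab} holds
if and only if the noise-free problem has finite optimal cost from every state.
In that case, for each $s\in[0,\gamma]$, the Riccati equation
\begin{equation}\label{e:ric}
 \Pi=(1-s)Q^f+s\min_L\bigl[Q+L^TRL+(F+GL)^T\Pi(F+GL)\bigr]
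\end{equation}
has exactly one positive definite solution $\Pi^s$. The minimum is in the
semidefinite order and is attained at $L^s=-(R+G^T\Pi^sG)^{-1}G^T\Pi^sF$. With
$\Pi^*=\Pi^\gamma$ and $L^*=L^\gamma$, the optimal cost-to-go is $\bx^T\Pi^*\bx$
plus a constant, and the optimal control is $L^*\bx$.

To treat both algorithms together, we write $\bz\in\Real^d$ for the argument of
the value function and $\Theta$ for its symmetric matrix. For TD(0), $\bz=\bx$
and $\Theta^*=\Pi^*$. The approximation is
\[
 V_\theta(\bz)=\bz^T\Theta\bz+b=\ip{\theta}{\psi(\bz)},\qquad
 \theta=(\Theta,b),\quad\psi(\bz)=(\bz\bz^T,1).
\]
Pairs are regarded as vectors, with inner product $\tr(\Theta\Theta')+bb'$ and
norm $|\cdot|$. The control is $\bu_t=L(\theta_t)\bx_t+\nu_t$, where
\[
 L(\theta)=-(R+G^T\Theta G)^{-1}G^T\Theta F
\]
is the greedy gain and $\nu_t\sim N(0,\Omega^\nu)$, $\Omega^\nu\ge0$, is
independent exploration noise. If $R+G^T\Theta G$ is not positive definite, we
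say that the greedy gain does not exist, and any gain may be used. The TD error
and the update are
\begin{gather}
 \delta_t=\begin{cases}
 c_f(\bx_t)-V_{\theta_t}(\bz_t)&\text{at a stop,}\\
 c(\bx_t,\bu_t)+V_{\theta_t}(\bz_{t+1})-V_{\theta_t}(\bz_t)&\text{otherwise,}
 \end{cases}\label{e:delta}\\
 \theta_{t+1}=\theta_t+\alpha_t\delta_t\psi(\bz_t).\label{e:update}
\end{gather}
If $\Omega^\xi=0$ and $\Omega^\nu=0$, the constant may be left out, so that
$\theta=\Theta$ and $\psi(\bz)=\bz\bz^T$. This is exactly the algorithm defined by
the equations of \cite[Section 2.1]{SL}. Our proofs cover both versions.

The starting points of the episodes are not specified in \cite{SL}. Some
assumption is needed, since a noise-free system started at the origin teaches
nothing. We take them to be independent copies of a vector $\bz$ such that
\begin{equation}\label{e:start}
 \bz\text{ is bounded},\qquad
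 \Gamma_0:=E\,\psi(\bz)\psi(\bz)^T\ge\mu I\quad\text{for some }\mu>0.
\end{equation}
Any bounded vector with a density qualifies. The learner need not know its law.

\subsection{Sarsa}

Here $\bz=(\bx^T,\bu^T)^T$, and the first control of an episode is part of its
starting point. The matrix to be learned is
\[
 \Theta^*=\diag(pQ^f+\gamma Q,\ \gamma R)+\gamma\,[F\ G]^T\Pi^*[F\ G].
\]
The greedy gain $L(\theta)=-\Theta_{22}^{-1}\Theta_{21}$ exists if
$\Theta_{22}>0$. The next control is $\bu_{t+1}=L(\theta_t)\bx_{t+1}+\nu_t$, and
the update is again \eqref{e:delta}--\eqref{e:update}. We adopt one convention
for degenerate estimates. In the $i$th episode, $L(\theta)$ is taken to be $0$ if
the greedy gain does not exist or has norm above $\lfloor\log_2i\rfloor$.

\subsection{The learning rates}

For $j\ge2$, \emph{epoch} $j$ consists of the episodes $2^j\le i<2^{j+1}$. It is
divided into four equal quarters, and its basic rate is
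\[
 a_j=j^5\,2^{-j}.
\]
Each episode has a level $s\in[0,\gamma]$ and a depth $\bar k$. The lowest level
is $s_{\min}=0$ for TD(0) and $s_{\min}=\gamma j^{-3}$ for Sarsa. The \emph{age}
of a step is the number of earlier steps in its episode. The rates are defined in
Fig.~\ref{f:rates}. The only problem datum they use is $p$.

\begin{figure}[ht]
\hrule\smallskip
\begin{enumerate}
\item In an \emph{ordinary} epoch, $s=\gamma$ and $\bar k=\lceil\log j\rceil$.
\item A \emph{warm-up} epoch has $s=s_{\min}$ and $\bar k=1$ in its first
quarter, called the \emph{opening}. Afterwards $\bar k=\lceil\log j\rceil$. The
level rises linearly from $s_{\min}$ to $\gamma$ over the episodes of the second
quarter, and then stays at $\gamma$.
\item For a step of age $k$, let $w_t=(1-s)/p$ at a stop and $w_t=s/\gamma$
otherwise. With $0^0=1$, put
\[
 \bar\alpha_t=a_jw_t(s^2/\gamma)^k\ \text{ if }k<\bar k,\qquad
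 \bar\alpha_t=0\ \text{ otherwise.}
\]
Outside openings, replace $\bar\alpha_t$ by $0$ if
$\bar\alpha_t|\delta_t||\psi(\bz_t)|>1$. In the first three episodes put
$\bar\alpha_t=0$. The learning rate is
\[
 \alpha_t=\min\Bigl\{\norm{\bz_t}^{-4},\
 \bar\alpha_t+\frac{2^{-t}}{1+|\delta_t||\psi(\bz_t)|}\Bigr\}.
\]
\item Let $\bar\theta$ be the parameter at the start of the last quarter. Epoch
$j$ \emph{passes} if $\bar\Theta>0$,
$|\bar\theta|+\norm{\bar\Theta^{-1}}\le j^{1/3}$, and the parameter stays within
$2^{-j/4}$ of $\bar\theta$ through the end of the epoch.
\item Epoch $2$ is a warm-up. Epoch $j+1$ is ordinary if epoch $j$ passes, and is
a warm-up otherwise.
\end{enumerate}
\smallskip\hrule
\caption{Online learning rates for TD(0) and Sarsa(0)}\label{f:rates}
\end{figure}

The factor $w_t$ is an importance ratio, as in \cite{PSD}, but applied to the
stopping coin. It makes the mean TD error that of a problem with continuation
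probability $s$. In this way the discount homotopy of \cite{Lamperski,PUS,CA} is
carried out by the learning rates alone. The factor $(s^2/\gamma)^k$ decays fast
enough to control the fourth moments of the state, and slowly enough to preserve
the on-policy stability mechanism of \cite{TVR}. The term with $2^{-t}$ only
makes the rates positive.

\section{Convergence}

\begin{thm}\label{t:main}
Assume \eqref{e:stab} and \eqref{e:start}. Run TD(0) from any initial parameter
with the rates of Fig.~\ref{f:rates}. Then, with probability $1$,
\[
 0<\alpha_t\le1/\norm{\bx_t}^4,\qquad\sum_t\alpha_t=\infty,\qquad
 \sum_t\alpha_t^2<\infty,
\]
only finitely many epochs are warm-ups, and
\begin{equation}\label{e:rate}
 \norm{\Theta_t-\Theta^*}+\norm{L(\theta_t)-L^*}=O\bigl(t^{-1/2}\log^Ct\bigr),
\end{equation}
where $C$ depends only on the problem.
\end{thm}

\begin{thm}\label{t:sarsa}
Theorem \ref{t:main} holds for Sarsa(0) as well. In particular, the gain is the
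greedy one from some time on.
\end{thm}

Both theorems are proved in Appendix \ref{app:main}. The expected cost of a fixed
gain is smooth near $L^*$ and minimal there. Hence \eqref{e:rate} implies that
the control law $L(\theta_t)$ has excess cost $O(t^{-1}\log^{2C}t)$. We do not
know whether the warm-ups can be omitted. However, the three conditions on
$\alpha_t$ do not suffice by themselves.

\begin{thm}\label{t:counter}
Let $n=m=1$, $F=3/2$, $G=Q=Q^f=1$, $R=80$ and $p=1/2$, without noise and without
the constant $b$. Start each episode at $x=1$. Then $\Pi^*=16$, and $F+GL=0$ for
$L=-3/2$. Take any initial estimate that is at least $16$, and
$\alpha_t=\min\{1/t,x_t^{-4}\}$. With probability $1$, these rates satisfy the
three conditions above and the gain of TD(0) does not converge to $L^*$.
\end{thm}

These rates have the form constructed in the proof of \cite[Theorem 3.1]{SL}. The
proof is in Appendix \ref{app:counter}.

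\subsection{Off-policy learning}

Now let the controls be chosen by any rule that does not anticipate the coins and
the process noise. We also allow $p=0$ if $Q>0$. This is the average cost problem
along a single trajectory, and the facts about \eqref{e:ric} remain valid. We use
the notation of Sarsa, including the constant feature. Put
$\Pi(\Theta)=\Theta_{11}-\Theta_{12}\Theta_{22}^{-1}\Theta_{21}$. The Q-learning
target is $g_t=c_f(\bx_t)$ at a stop and
$g_t=c(\bx_t,\bu_t)+\bx_{t+1}^T\Pi(\Theta_t)\bx_{t+1}$ otherwise.

Epochs now count steps. For $2^j\le t<2^{j+1}$, $j\ge1$, set
\begin{equation}\label{e:mult}
\begin{aligned}
 \delta_t&=\kappa_t(g_t-b_t)-\bz_t^T\Theta_t\bz_t,&
 \alpha_t&=a_j/(1+\norm{\bz_t}^2)^2,\\
 \Theta_{t+1}&=\Theta_t+\alpha_t\delta_t(\Theta_t\bz_t)(\Theta_t\bz_t)^T,\quad&
 b_{t+1}&=b_t+j^2\alpha_t\delta_t.
\end{aligned}
\end{equation}
There are three safeguards.
\begin{enumerate}
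\item The factor $\kappa_t$ is $2-\tr\Theta_t/j$, clipped to $[0,1]$. It equals
$1$ unless $\tr\Theta_t>j$.
\item The update is skipped if $\alpha_t|\delta_t|\,\bz_t^T\Theta_t\bz_t>1/2$.
This keeps $\Theta_t$ positive definite.
\item Before step $t=2^j$, the pair $(\Theta_t,b_t)$ is reset to $(I,0)$ if
$\tr\Theta_t+\tr\Theta_t^{-1}+|b_t|>j$.
\end{enumerate}
The matrix update is \eqref{e:update} written in coordinates in which
$\Theta_t=I$. Rank-one updates of this form are known from LogDet matrix learning
\cite{KSD}. Let $\phi_t=\psi(\bz_t)/(1+\norm{\bz_t}^2)$, so that $|\phi_t|\le1$.

\begin{thm}\label{t:off}
Assume \eqref{e:stab}, and start \eqref{e:mult} from any positive definite matrix
and any $b$. Almost surely on the event that
\begin{equation}\label{e:pe}
 \frac1t\sum_{u\le t}\phi_u\phi_u^T=\Gamma+O(t^{-\epsilon})
 \quad\text{for some }\Gamma>0,\ \epsilon>0,
\end{equation}
the safeguards act finitely often and \eqref{e:rate} holds. For the control
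$\bu_t=L_0\bx_t+\nu_t$, this event has probability $1$ in both of the following
cases:
\begin{enumerate}
\item[(a)] $p>0$, episodes start as in \eqref{e:start}, and $L_0$ is arbitrary;
\item[(b)] $p=0$, $\rho(F+GL_0)<1$, and $\Omega^\xi,\Omega^\nu>0$.
\end{enumerate}
\end{thm}

No relation between $\Gamma$ and the optimal policy is required. The proof is in
Appendix \ref{app:off}.

\section{Kalman filter LQ control}

Suppose that only $\by_t=H\bx_t+\zeta_t$ is observed, with independent noise
$\zeta_t\sim N(0,\Omega^\zeta)$, $\Omega^\zeta>0$. As in \cite{SL}, we run the
learner on the output of the filter
\[
 \hat\bx_{t+1}=F\hat\bx_t+G\bu_t+K(\by_t-H\hat\bx_t),
\]
and evaluate the costs at $\hat\bx_t$. We treat the stationary filter. Thus we
assume that $\Sigma\ge0$ and $K$ satisfy
\[
 K=F\Sigma H^T(H\Sigma H^T+\Omega^\zeta)^{-1},\qquad
 \Sigma=\Omega^\xi+F\Sigma F^T-KH\Sigma F^T,
\]
and that each episode starts with an independent error
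$\bx-\hat\bx\sim N(0,\Sigma)$.

\begin{cor}
Theorems \ref{t:main} and \ref{t:sarsa} hold with $\hat\bx_t$ in place of
$\bx_t$. The limiting control $L^*\hat\bx_t$ is optimal among the controls based
on the observations made before time $t$.
\end{cor}

\begin{proof}
The error $\bx_t-\hat\bx_t$ does not depend on the controls. It has law
$N(0,\Sigma)$ and is independent of the earlier innovations
$\by_u-H\hat\bx_u$. The innovations are independent, with law
$N(0,H\Sigma H^T+\Omega^\zeta)$. So $\hat\bx_t$ obeys \eqref{e:sys} with noise
covariance $K(H\Sigma H^T+\Omega^\zeta)K^T$, and the theorems apply. The
conditional means of the true costs exceed the costs at $\hat\bx_t$ by
$\tr(Q\Sigma)$ and $\tr(Q^f\Sigma)$, which no control can affect.
\end{proof}

\appendix

\section{The Riccati operator}

From now on $C$ denotes constants that may change from line to line. Unless
stated otherwise, they depend only on the problem, including the noise and
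starting laws.

For $\Theta>0$, the matrix part of the Bellman operator has the form
\[
 T(\Theta)=\min_L\,(B_L+A_L^T\Theta A_L),
\]
and the greedy gain attains the minimum. For TD(0),
$B_L=pQ^f+\gamma(Q+L^TRL)$ and $A_L=\sqrt\gamma(F+GL)$. For Sarsa and Q-learning,
$B_L=\diag(pQ^f+\gamma Q,\gamma R)$ and $A_L=\sqrt\gamma\,[I\ L^T]^T[F\ G]$. In
each case $T(\Theta^*)=\Theta^*$, and there is a $\beta>0$ with
$B_L\ge\beta\Theta^*$ for all $L$.

Riccati maps are known to contract the invariant metrics of the positive definite
cone \cite{Bougerol,LL}. We need the following related inequalities.

\begin{lem}\label{l:ric}
Let $\Theta>0$, and let $\lambda_1\ge\dots\ge\lambda_d$ be the eigenvalues of
$(\Theta^*)^{-1}\Theta$. Then
\begin{gather}
 \norm{\Theta-\Theta^*}\le C\norm{T(\Theta)-\Theta},\label{e:errbound}\\
 \tr\bigl[((\Theta^*)^{-1}-\Theta^{-1})(T(\Theta)-\Theta)\bigr]\le-\beta D,
 \qquad D:=\sum_i\frac{(\lambda_i-1)^2}{\lambda_i}.\label{e:mono}
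\end{gather}
\end{lem}

\begin{proof}
After a change of coordinates, $\Theta^*=I$. Then $B_L+A_L^TA_L\ge I$ for all
$L$, with equality at $L^*$. Let $\tau_1\ge\dots\ge\tau_d$ be the eigenvalues of
$T(\Theta)$. Fix $i$ and write $\lambda=\lambda_i$.

Suppose that $\lambda\ge1$. There is a $Y\ge0$ of rank at most $i-1$ with
$\Theta\le\lambda I+Y$. Taking $L=L^*$ gives
\[
 T(\Theta)\le\lambda I-(\lambda-1)B_L+A_L^TYA_L.
\]
The last term has rank at most $i-1$, so $\tau_i\le\lambda-\beta(\lambda-1)$ by
the minimax principle.

Suppose that $\lambda\le1$. There is a $Y\ge0$ of rank at most $d-i$ with
$\Theta\ge\lambda I-Y$. Taking $L$ greedy for $\Theta$ gives
\[
 T(\Theta)\ge\lambda I+(1-\lambda)B_L-A_L^TYA_L,
\]
so $\tau_i\ge\lambda+\beta(1-\lambda)$.

In both cases
$\beta|\lambda_i-1|\le|\tau_i-\lambda_i|\le\norm{T(\Theta)-\Theta}$, by Weyl's
inequality. This proves \eqref{e:errbound}. The trace of a product of two
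symmetric matrices is at most the sum of the products of their equally ordered
eigenvalues. Since $1-1/\lambda$ is increasing,
\[
 \tr\bigl[(I-\Theta^{-1})(T(\Theta)-\Theta)\bigr]
 \le\sum_i(1-1/\lambda_i)(\tau_i-\lambda_i)\le-\beta D.\qedhere
\]
\end{proof}

Next we vary the level. For a gain $L$, let $\bz_0,\bz_1,\dots$ be an episode
that is run with this gain and both noises, and is never stopped. Define the
affine map $\cT_s^L$ on parameters, and the numbers $v_k$, by
\begin{align*}
 V_{\cT_s^L\theta}(\bz_k)&=(1-s)c_f(\bx_k)
   +sE\bigl[c(\bx_k,\bu_k)+V_\theta(\bz_{k+1})\bigm|\bz_k\bigr],\\
 v_k&=s^{2k}E|\psi(\bz_k)|^2.
\end{align*}
The right side of the first formula is a quadratic form plus a constant, because
the noises have mean zero. Put $\sigma=1$ for TD(0). For Sarsa put $\sigma=s$ and
assume $s>0$.

\begin{lem}\label{l:path}
There are parameters $\theta^s$, Lipschitz in $s\le\gamma$, with greedy gains
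$L^s$, such that $\theta^*:=\theta^\gamma$ has matrix part $\Theta^*$. The
following hold with constants $c_0>0$ and $C$ independent of $s$.
\begin{enumerate}
\item[(a)] On the ball $|\theta-\theta^s|\le c_0\sigma$ the greedy gain exists, is
bounded by $C$, and has Lipschitz constant at most $C/\sigma$.
\item[(b)] $|\cT_s^L\theta^s-\theta^s|\le Cs\sigma\norm{L-L^s}^2$ for all $L$.
\item[(c)] If $\norm{L-L^s}\le c_0$, then $v_k\le C(1-c_0)^k$.
\end{enumerate}
\end{lem}

\begin{proof}
Let $A=\sqrt s(F+GL^s)$. By \eqref{e:ric},
\begin{equation}\label{e:lyap}
 \Pi^s\ge pQ^f+A^T\Pi^sA,
\end{equation}
so $\rho(A)<1$. The derivative in $\Pi$ of the difference of the two sides of
\eqref{e:ric} is $X\mapsto X-A^TXA$, which is therefore invertible. By the
implicit function theorem and uniqueness, $\Pi^s$ is $C^1$ on $[0,\gamma]$.

Take $\Theta^s=\Pi^s$ for TD(0), and
\[
 \Theta^s=\diag\bigl((1-s)Q^f+sQ,\ sR\bigr)+s[F\ G]^T\Pi^s[F\ G]
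\]
for Sarsa. Then $\cT_s^{L^s}(\Theta^s,b)=(\Theta^s,s(b+m^s))$, where the noise
term $m^s$ is a polynomial in $\Theta^s$ and $L^s$. Put $b^s=sm^s/(1-s)$. The
fixed point $\theta^s=(\Theta^s,b^s)$ is Lipschitz in $s$.

Let $S=R+G^T\Pi^sG\ge R$. For TD(0), (a) follows from the formula for the gain.
For Sarsa, it follows after dividing $\Theta_{21}$ and $\Theta_{22}$ by $s$,
because $\Theta^s_{21}=sG^T\Pi^sF$ and $\Theta^s_{22}=sS$.

Let $M=(L-L^s)^TS(L-L^s)$. By completing the square,
$\cT_s^L\theta^s-\theta^s$ represents the function $s\,\bx_k^TM\bx_k$ for TD(0),
and $s^2E[\bx_{k+1}^TM\bx_{k+1}\mid\bz_k]$ for Sarsa. This gives (b).

The norms $(\bx^T\Pi^s\bx)^{1/2}$ are uniformly equivalent to the Euclidean norm.
By \eqref{e:lyap}, $A$ contracts this norm by a factor below $1$ that does not
depend on $s$. If $c_0$ is small, $\sqrt s(F+GL)$ also does so, with some factor
$q<1$. Let $y_k$ be the $L^4$ norm of $s^{k/2}(\bx_k^T\Pi^s\bx_k)^{1/2}$. Then
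$y_0,y_1\le C$, and Minkowski's inequality gives
$y_{k+1}\le qy_k+C\gamma^{k/2}$ for $k\ge1$. Since
$v_k\le C(y_k^4+\gamma^{2k})$, (c) follows after decreasing $c_0$.
\end{proof}

\section{The proof of the main theorem}\label{app:main}

We work in epoch $j$ and write $a=a_j$. \emph{Eventually} means almost surely for
all large $j$. Let $\vartheta_i$ be the parameter at the start of episode $i$,
and let $s_i$ be its level. The terms with $2^{-t}$ in the rates move the
parameter by at most $2^{1-i}$ during this episode. For large $j$ this is below
$a^2$.

Suppose that episode $i$ is run with the parameter frozen at $\theta$, and hence
with the gain $L=L(\theta)$. Let $U_i(\theta)$ be the sum of
$w_t(s^2/\gamma)^k\delta_t\psi(\bz_t)$ over its steps of age $k<\bar k$. Age $k$
is reached with probability $\gamma^k$, independently of the noises. Given
$\bz_t$, the mean of $w_t\delta_t$ is $\ip{\psi(\bz_t)}{\cT_s^L\theta-\theta}$.
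So the mean of $U_i(\theta)$, given the earlier episodes, is
\begin{equation}\label{e:f}
 f_i(\theta)=\Bigl(\sum_{k<\bar k}s^{2k}E\,\psi(\bz_k)\psi(\bz_k)^T\Bigr)
 (\cT_s^L\theta-\theta).
\end{equation}

\begin{lem}\label{l:drift}
Let $s=s_i$ and $\Delta=\theta-\theta^s$. For large $j$,
\[
 \ip{\Delta}{f_i(\theta)}\le-\tfrac\mu4|\Delta|^2
\]
holds for all $\theta$ in an opening, and for $|\Delta|\le2j^{-4}$ elsewhere. In
the latter case also $|f_i(\theta)|\le C|\Delta|$.
\end{lem}

\begin{proof}
Put $d_k=s^kV_\Delta(\bz_k)$ and $\varrho=\cT_s^L\theta^s-\theta^s$. We have
\[
 \ip{\psi(\bz_k)}{\cT_s^L\theta-\theta}
 =V_\varrho(\bz_k)+sE[V_\Delta(\bz_{k+1})\mid\bz_k]-V_\Delta(\bz_k).
\]
Using $d_k(d_{k+1}-d_k)\le\frac12(d_{k+1}^2-d_k^2)$ and
$Ed_0^2\ge\mu|\Delta|^2$, we get
\begin{equation}\label{e:tele}
\begin{aligned}
 \ip{\Delta}{f_i(\theta)}
 &\le\sum_{k<\bar k}E\,d_k(d_{k+1}-d_k)+|\Delta||\varrho|\sum_{k<\bar k}v_k\\
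 &\le-\tfrac12(\mu-v_{\bar k})|\Delta|^2+|\Delta||\varrho|\sum_{k<\bar k}v_k.
\end{aligned}
\end{equation}

Consider first an episode outside the openings. Since $\sigma\ge\gamma j^{-3}$,
Lemma \ref{l:path}(a) gives $\norm{L-L^s}\le C|\Delta|/\sigma\le C/j$. Parts (b)
and (c) give $|\varrho|\le C|\Delta|^2$, $\sum_kv_k\le C$, and $v_{\bar k}\to0$ as
$j\to\infty$. Both claims now follow from \eqref{e:tele} and \eqref{e:f}.

In an opening of TD(0), $s=0$ and $f_i(\theta)=-\Gamma_0\Delta$, whatever the
gain is.

In an opening of Sarsa, $\bar k=1$, $s=\gamma j^{-3}$ and $\norm L\le j$. Hence
$v_1\le Cs^2j^4\le Cj^{-2}$. Moreover $\norm{L-L^s}^2\le Cj^2|\Delta|/s$. This
follows from Lemma \ref{l:path}(a) if $|\Delta|\le c_0s$, and from
$\norm L\le j$ otherwise. So $|\varrho|\le Csj^2|\Delta|\le C|\Delta|/j$, and
\eqref{e:tele} applies again.
\end{proof}

\begin{lem}\label{l:open}
Eventually, if epoch $j$ is a warm-up, its opening ends within $j^{-5}$ of
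$\theta^{s_{\min}}$.
\end{lem}

\begin{proof}
In an opening, only first steps can have $\bar\alpha_t\ne0$. The starting points
are bounded, so for large $j$ the bound $\norm{\bz_t}^{-4}$ is inactive at these
steps. With $\Delta_i=\vartheta_i-\theta^{s_{\min}}$ we therefore have
$|\Delta_{i+1}-\Delta_i-aU_i(\vartheta_i)|\le a^2$. The conditional second moment
of $U_i(\vartheta_i)$ is at most $Cj^4(1+|\Delta_i|^2)$. By Lemma \ref{l:drift},
for large $j$,
\[
 E\bigl[|\Delta_{i+1}|^2\bigm|\text{earlier episodes}\bigr]
 \le(1-\mu a/4)|\Delta_i|^2+Ca^2j^4.
\]
Iterate over the $2^j/4$ episodes of the opening, and apply Markov's inequality
conditionally on its start. Except with probability $j^{-2}$,
\begin{equation}\label{e:open}
 |\Delta_{\rm end}|\le
 j\bigl(e^{-\mu j^5/32}|\Delta_{\rm start}|+Cj^2\sqrt a\bigr).
\end{equation}
By the Borel--Cantelli lemma this holds eventually. In particular, a late opening
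increases $|\theta|$ by at most $C$. By rule (3) of Fig.~\ref{f:rates}, the other
episodes of an epoch increase it by at most $2^j\lceil\log j\rceil+1$ in total.
Thus $|\Delta_{\rm start}|=O(3^j)$ almost surely, and \eqref{e:open} gives the
claim.
\end{proof}

In the other episodes the parameter changes between the steps that matter. For
$2\le\ell\le j$, call $\theta$ \emph{$\ell$-regular} if $|\theta|\le j$ and, on
the ball of radius $2^{-j/5}$ around $\theta$, the greedy gain exists, has norm
at most $\ell$, and has Lipschitz constant at most $j^4$. Let $Z$ stand for any
quantity of the form $(j\ell^{\lceil\log j\rceil})^C$. Then $Z=2^{o(j)}$, and
$Z\le j^C$ if $\ell$ is constant.

\begin{lem}\label{l:avg}
Let $\ell$ be a constant or equal to $j$, and consider only episodes outside the
openings. Then $f_i$ is $Z$-Lipschitz on the ball of radius $2^{-j/5}$ around any
$\ell$-regular point. Eventually, whenever the episodes $i_0\le i<i_1$ lie in
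epoch $j$ and all their $\vartheta_i$ are $\ell$-regular,
\[
 \Bigl|\vartheta_{i_1}-\vartheta_{i_0}
 -a\sum_{i_0\le i<i_1}f_i(\vartheta_i)\Bigr|\le Z2^{-j/2}.
\]
During each of these episodes the parameter moves by at most $aZ$, and the rates
of the first $\bar k$ steps are not truncated.
\end{lem}

\begin{proof}
Draw in advance the noises for the first $\bar k$ steps of an episode, and let
$X$ be $1$ plus their largest norm. Run these steps with arbitrary parameters
from the ball, one for each step. The recursion for $\bz_k$ is affine, with
coefficients of norm at most $C\ell$. So
$\norm{\bz_k}\le(C\ell)^{k+1}X\le ZX$ for $k\le\bar k$. If each parameter changes
by at most $\epsilon$, then each gain changes by at most $j^4\epsilon$, and by
induction $\bz_k$ changes by at most $ZX\epsilon$. Hence each term
$w_t(s^2/\gamma)^k\delta_t\psi(\bz_t)$ is bounded by $ZX^4$ and is
$ZX^4$-Lipschitz in the parameters. Taking expectations gives the claim on $f_i$,
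and also $E|U_i(\theta)|^2\le Z$ at regular points.

The noises are Gaussian, so eventually $X\le j$ in all episodes of epoch $j$.
Suppose that $\vartheta_i$ is regular. Since $aZ=o(2^{-j/5})$, induction on the
age shows that neither truncation in rule (3) acts before age $\bar k$, and that
the parameter stays within $aZ$ of $\vartheta_i$. The Lipschitz bound then gives
\[
 |\vartheta_{i+1}-\vartheta_i-aU_i(\vartheta_i)|\le a^2Z.
\]
These errors add up to at most $2^ja^2Z\le Z2^{-j/2}$.

The terms $a(U_i(\vartheta_i)-f_i(\vartheta_i))$, replaced by zero when
$\vartheta_i$ is not regular, are martingale differences. Their variances over the
epoch add up to at most $2^ja^2Z$. By Doob's inequality, all partial sums are at
most $j(2^ja^2Z)^{1/2}$, except with probability $O(j^{-2})$. This bound has the
form $Z2^{-j/2}$, and the Borel--Cantelli lemma finishes the proof.
\end{proof}

\begin{lem}\label{l:track}
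Let $i_0$ be the first episode of epoch $j$ that is not in an opening.
Eventually, if $|\vartheta_{i_0}-\theta^{s_{i_0}}|\le j^{-5}$, then the parameter
stays within $j^C2^{-j/2}$ of $\theta^*$ through the last quarter, and the epoch
passes. If the epoch is also ordinary, the parameter stays within
$|\vartheta_{i_0}-\theta^*|+j^C2^{-j/2}$ of $\theta^*$ through the whole epoch.
\end{lem}

\begin{proof}
By Lemma \ref{l:path}(a), there is a constant $\ell$ such that for large $j$ all
points within $j^{-4}$ of $\theta^{s_i}$ are $\ell$-regular. Put
\[
 W_i=\vartheta_i-\vartheta_{i_0}-a\sum_{i_0\le u<i}f_u(\vartheta_u),\qquad
 Y_i=\vartheta_i-W_i-\theta^{s_i},
\]
where the level at the end of the epoch is read as $\gamma$. Suppose that
$|\vartheta_u-\theta^{s_u}|\le j^{-4}$ for $i_0\le u\le i$. Lemma \ref{l:avg}
bounds $|W_i|$ and $|W_{i+1}|$ by $j^C2^{-j/2}$. In particular
$|Y_i|\le2j^{-4}$, and Lemma \ref{l:drift} gives
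\[
 |Y_i+af_i(\theta^{s_i}+Y_i)|^2\le(1-\mu a/2+Ca^2)|Y_i|^2
 \le(1-\mu a/5)^2|Y_i|^2.
\]
Now $Y_{i+1}=Y_i+af_i(\vartheta_i)-(\theta^{s_{i+1}}-\theta^{s_i})$. The Lipschitz
bounds for $f_i$ and $\theta^s$ yield
\begin{equation}\label{e:track}
 |Y_{i+1}|\le(1-\mu a/5)|Y_i|+aj^C2^{-j/2}+C|s_{i+1}-s_i|.
\end{equation}
Since $|s_{i+1}-s_i|\le C2^{-j}=Caj^{-5}$, iterating from $i_0$ gives
$|Y_{i+1}|\le Cj^{-5}$, with $C$ independent of $i$. Hence
$|\vartheta_{i+1}-\theta^{s_{i+1}}|\le j^{-4}$. By induction, \eqref{e:track}
holds to the end of the epoch.

The last term of \eqref{e:track} vanishes in the second half of the epoch, and it
vanishes throughout an ordinary epoch. Over the third quarter the factors
$1-\mu a/5$ multiply to at most $e^{-\mu j^5/20}$. Together with the bounds on
$W_i$ and on the motion within an episode, this proves both estimates. Since
$\Theta^*>0$, the first estimate implies that the epoch passes when $j$ is large.
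\end{proof}

\begin{lem}\label{l:test}
Eventually, if epoch $j$ passes, it ends within $(j+1)^{-5}$ of $\theta^*$.
\end{lem}

\begin{proof}
Within distance $2\cdot2^{-j/5}$ of $\bar\theta$, the matrix $\Theta$ is positive
definite and $\norm\Theta,\norm{\Theta^{-1}}\le2j^{1/3}$. There the greedy gain is
bounded by $Cj^{2/3}$ and is $Cj$-Lipschitz. So all $\vartheta_i$ of the last
quarter are $j$-regular. In this quarter $f_i=f$ does not depend on $i$. Lemma
\ref{l:avg} with $\ell=j$ gives
\[
 \tfrac14j^5|f(\bar\theta)|\le2^{-j/4}+Z2^{-j/2}+j^5Z2^{-j/4}.
\]
The symmetric operator in \eqref{e:f} is at least $\Gamma_0\ge\mu I$, and
$Z=2^{o(j)}$. Hence, for large $j$,
\[
 |\cT_\gamma^{L(\bar\theta)}\bar\theta-\bar\theta|\le2^{-j/5}.
\]
The matrix part of this residual is $T(\bar\Theta)-\bar\Theta$, so
$\norm{\bar\Theta-\Theta^*}\le C2^{-j/5}$ by \eqref{e:errbound}. The constant
part, if present, is a smooth function of $\bar\Theta$ minus $p\bar b$, and it
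vanishes at $\theta^*$. Thus $|\bar\theta-\theta^*|\le C2^{-j/5}$. The epoch ends
within $2^{-j/4}$ of $\bar\theta$.
\end{proof}

\begin{proof}[Proof of Theorems \ref{t:main} and \ref{t:sarsa}]
Eventually the hypothesis of Lemma \ref{l:track} holds in every epoch. For a
warm-up this is Lemma \ref{l:open}. For an ordinary epoch it is Lemma
\ref{l:test}, applied to the preceding epoch. So all late epochs pass and end
within $j^C2^{-j/2}$ of $\theta^*$. Consequently all late epochs are ordinary, and
the last claim of Lemma \ref{l:track} gives $|\theta_t-\theta^*|\le j^C2^{-j/2}$
throughout epoch $j$. By the law of large numbers for the episode lengths,
eventually $2^j\le t\le C2^j$ in this epoch. With Lemma \ref{l:path}(a), this
proves \eqref{e:rate}.

The bounds $0<\alpha_t\le\norm{\bz_t}^{-4}\le\norm{\bx_t}^{-4}$ hold by
construction. In a late epoch, each of the $2^j$ first steps has
$\alpha_t\ge a_j$, so $\sum\alpha_t=\infty$. Finally,
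$\alpha_t\le\bar\alpha_t+2^{-t}$ and
$\sum_t\bar\alpha_t^2\le\sum_j2^j\lceil\log j\rceil(a_j/p)^2<\infty$.
\end{proof}

\section{The proof of the off-policy theorem}\label{app:off}

To first order, \eqref{e:mult} adds $-\alpha_t\delta_t\bz_t\bz_t^T$ to
$\Theta_t^{-1}$. We measure the error of $\Theta_t^{-1}$ in the norm given by
$\Gamma^{-1}$. This classical Lyapunov device cancels the sampling distribution;
see \cite{BWZ} for its use in tabular off-policy TD. What remains is controlled
by \eqref{e:mono}.

Let $m(\Theta)=\gamma\tr(\Pi(\Theta)\Omega^\xi)$ and $b^\circ=m(\Theta^*)$. The
mean of $g_t$, given the past and $\bz_t$, is
$\bar g_t=\bz_t^TT(\Theta_t)\bz_t+m(\Theta_t)$. In epoch $j$, attach to a pair
$(\Theta,b)$ the vectors
\[
 e=\Bigl((\Theta^*)^{-1}-\Theta^{-1},\ \frac{b-b^\circ}{j^2}\Bigr),\qquad
 r=\bigl(\kappa T(\Theta)-\Theta,\ \kappa(m(\Theta)-b)\bigr),
\]
where $\kappa$ is the factor of the first safeguard. Let $\cK$ be the set of pairs
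with $\Theta>0$, $\tr\Theta\le3j$ and $|e|\le j^2$. Below, $c_1$ denotes positive
constants that may change from line to line.

\begin{lem}\label{l:offdrift}
For large $j$, on $\cK$ the vector $r$ is a $j^C$-Lipschitz function of $e$ that
vanishes at $e=0$, and $\ip er\le-c_1|e|^2/j^3$.
\end{lem}

\begin{proof}
On $\cK$ we have $\norm\Theta\le3j$, $\norm{\Theta^{-1}}\le Cj^2$ and
$|b|\le Cj^4$. The Lipschitz bound follows from the formula for $\Pi(\Theta)$ and
the identity $\Theta-\Theta'=\Theta(\Theta'^{-1}-\Theta^{-1})\Theta'$. At $e=0$ we
have $\kappa=1$ for large $j$, so $r=0$.

Write $r=\kappa r'+(1-\kappa)r''$, with $r'=(T(\Theta)-\Theta,m(\Theta)-b)$ and
$r''=(-\Theta,0)$. In the notation of Lemma \ref{l:ric},
$c_1j^{-2}\le\lambda_i\le Cj$. Therefore
\[
 |(\Theta^*)^{-1}-\Theta^{-1}|^2\le C\sum_i(1-1/\lambda_i)^2\le Cj^2D.
\]
The function $m$ is monotone and positively homogeneous, and
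$\lambda_d\Theta^*\le\Theta\le\lambda_1\Theta^*$. So
$(m(\Theta)-b^\circ)^2\le C\max_i(\lambda_i-1)^2\le CjD$. By \eqref{e:mono},
\[
 \ip e{r'}\le-\beta D+\frac{(m(\Theta)-b^\circ)^2-(b-b^\circ)^2}{2j^2}
 \le-\frac\beta2D-\frac{(b-b^\circ)^2}{2j^2}\le-\frac{c_1|e|^2}{j^2}.
\]
If $\kappa<1$, then $\tr\Theta>j$, and
\[
 \ip e{r''}=d-\tr((\Theta^*)^{-1}\Theta)\le-c_1j\le-c_1|e|^2/j^3.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{t:off}]
Write $a=a_j$. Because of the resets, a late epoch starts with $\tr\Theta\le j$
and $|e|\le Cj$.

\emph{Single steps.} Eventually $\norm{\xi_t}\le j$ throughout epoch $j$. While
the iterates lie in $\cK$, we then have $|\delta_t|\le j^C(1+\norm{\bz_t}^2)$. So
no update is skipped, and the trace changes by at most $1$ per step. If
$\tr\Theta_t\ge2j$, then $\kappa_t=0$ and $\delta_t\le0$, so the trace does not
increase. The iterates can therefore leave $\cK$ only by violating $|e|\le j^2$.

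The Sherman--Morrison formula gives
\[
 \Theta_{t+1}^{-1}=\Theta_t^{-1}
 -\frac{\alpha_t\delta_t\,\bz_t\bz_t^T}{1+\alpha_t\delta_t\,\bz_t^T\Theta_t\bz_t}.
\]
Put $\varepsilon_t=\kappa_t(g_t-\bar g_t)/(1+\norm{\bz_t}^2)$ if the iterate is in
$\cK$, and $\varepsilon_t=0$ otherwise. In $\cK$ we have
$\delta_t/(1+\norm{\bz_t}^2)=\ip{\phi_t}{r_t}+\varepsilon_t$, and hence
\begin{equation}\label{e:step}
 e_{t+1}=e_t+a\phi_t\phi_t^Tr_t+n_t,\qquad
 |n_t-a\varepsilon_t\phi_t|\le a^2j^C.
\end{equation}
The $\varepsilon_t\phi_t$ are martingale differences with variances at most
$Cj^2$. Let $P\ge j^4$ be a sufficiently high fixed power of $j$, which also
bounds the Lipschitz constant in Lemma \ref{l:offdrift}. Apply Doob's inequality
and the Borel--Cantelli lemma as in Lemma \ref{l:avg}. Eventually, the sum of the
$n_t$ over any interval of the epoch spent in $\cK$ has norm at most
$\eta:=P2^{-j/2}$.

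\emph{Blocks.} Fix a sample path on which these bounds and \eqref{e:pe} hold.
Multiplicative constants may now depend on $\Gamma$. Put $h=P^{-3}$ and cut the
epoch into blocks of $N=\lfloor h/a\rfloor$ steps, the last one possibly shorter.
Suppose that a block starts at time $u$ with $|e_u|\le j^2/3$. Since
$|r_t|\le P|e_t|$ in $\cK$, induction in \eqref{e:step} gives
\begin{equation}\label{e:block}
 |e_t-e_u|\le2hP|e_u|+2\eta
\end{equation}
throughout the block, and the iterates stay in $\cK$. For a full block,
\eqref{e:pe} gives
\[
 a\Bigl\Vert\sum_{u\le t<u+N}\phi_t\phi_t^T-N\Gamma\Bigr\Vert
 =O(j^52^{-\epsilon j})\le h^2
\]
when $j$ is large. Together with \eqref{e:step} and \eqref{e:block}, this yields
\[
 |e_{u+N}-e_u-aN\Gamma r_u|\le3h^2P^2|e_u|+2\eta.
\]
In the norm $|e|_\Gamma^2=\ip e{\Gamma^{-1}e}$ we have
\[
 |e_u+aN\Gamma r_u|_\Gamma^2
 =|e_u|_\Gamma^2+2aN\ip{e_u}{r_u}+(aN)^2\ip{r_u}{\Gamma r_u}.
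\]
Here $h/2\le aN\le h$ and $h^2P^2\le h/j^4$. By Lemma \ref{l:offdrift}, for large
$j$,
\begin{equation}\label{e:contract}
 |e_{u+N}|_\Gamma\le(1-c_1h/j^3)|e_u|_\Gamma+C\eta.
\end{equation}

\emph{Epochs.} Iterating \eqref{e:contract} and using \eqref{e:block}, we get
\begin{equation}\label{e:epoch}
 |e_t|\le C|e_{2^j}|+Cj^3\eta/h.
\end{equation}
This is $O(j)$, so the condition $|e_u|\le j^2/3$ holds at every block, and
\eqref{e:epoch} holds throughout the epoch. There are at least $j^5/h-1$ full
blocks. So the epoch ends with
\[
 |e|\le Cj\exp(-c_1j^2)+Cj^3\eta/h\le P^52^{-j/2}.
\]
Then there is no reset at time $2^{j+1}$, and replacing $j$ by $j+1$ in the
definition of $e$ does not increase $|e|$. Applying \eqref{e:epoch} to the next
epoch proves \eqref{e:rate}. It also shows that $\kappa_t=1$ for large $t$.

\emph{The two cases.} In (a), the episodes are independent and identically
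distributed, with geometric lengths, and $|\phi_t|\le1$. The law of the iterated
logarithm gives \eqref{e:pe} for every $\epsilon<1/2$. By \eqref{e:start}, the
first steps alone contribute a positive definite term to $\Gamma$.

In (b), $\bz_t$ is a stable Gaussian autoregression whose stationary law has a
density. So the stationary mean $\Gamma$ of $\phi_t\phi_t^T$ is positive definite.
The entries of $\phi_t\phi_t^T$ are bounded Lipschitz functions of $\bz_t$. Hence
their means converge geometrically and their covariances decay geometrically, and
the partial sums have variance $O(t)$. Chebyshev's inequality and the
Borel--Cantelli lemma give \eqref{e:pe} with $\epsilon=1/5$ along the perfect
squares. The $O(\sqrt t)$ terms between consecutive squares do not affect this
bound.
\end{proof}

\section{The counterexample}\label{app:counter}

\begin{proof}[Proof of Theorem \ref{t:counter}]
At $s=1/2$, equation \eqref{e:ric} reads $\Pi=1+90\,\Pi/(80+\Pi)$, so
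$\Pi^*=16$. Since $\alpha_tx_t^4\le1$, each update is a convex combination of
$\Theta_t$ and a positive number. So $\Theta_t>0$ for all $t$. A greedy step
multiplies the state by $120/(80+\Theta_t)$, which equals $5/4$ at $\Pi^*$.

Let episode $i$ stop at time $t_i$ and at age $k_i$. The $k_i$ are independent,
with $\Pr(k_i\ge k)=2^{-k}$. Almost surely $t_i\le3i$ for large $i$. The first
step of episode $i$ has rate at least $1/t_i$, so $\sum\alpha_t=\infty$. The other
two conditions on the rates are clear. Also
$\Pr(k_i\ge\log_2i)\ge1/(2i)$. By the second Borel--Cantelli lemma, almost surely
$k_i\ge\log_2i$ for infinitely many $i$.

Suppose that the gain converges to $L^*$ on such a sample path. Then
$\Theta_t\to16$, and from some time on each transition multiplies the state by at
least $6/5$. Since $(6/5)^4>2$, for infinitely many $i$ we get
\[
 x_{t_i}^4\ge i^{4\log_2(6/5)}>3i\ge t_i.
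\]
At these stops $\alpha_{t_i}=x_{t_i}^{-4}$, and the update sets
$\Theta_{t_i+1}=Q^f=1$. This contradicts $\Theta_t\to16$.
\end{proof}

\begin{rem}
Normalizing every step removes these jumps, but can make the averaged dynamics
unstable. Let $\mathbf e_1,\mathbf e_2$ be the standard basis of $\Real^2$. Take
$F=10\,\mathbf e_2\mathbf e_1^T$, $G=\mathbf e_2$, $Q=Q^f=I$, $R=1$ and $p=1/2$,
without noise, and start uniformly on the unit circle. Use the rates
$a/\norm{\bx_t}^4$ at nonzero states. With the parameter frozen, the mean TD(0)
update per episode is $a$ times
\[
 \tfrac18\bigl(2M+(\tr M)I\bigr)+\tfrac12M_{22}\,\mathbf e_2\mathbf e_2^T,\qquad
 M=I+\frac{50\,\Theta_{22}}{1+\Theta_{22}}\,\mathbf e_1\mathbf e_1^T-\Theta.
\]
On diagonal matrices, its Jacobian at $\Pi^*=\diag(26,1)$ is
$\frac1{16}\bigl(\begin{smallmatrix}-6&73\\-2&11\end{smallmatrix}\bigr)$, which
has positive trace. This is the reason for changing the direction of the update
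in \eqref{e:mult}.
\end{rem}

\end{document}
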